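# Morphing Any EP into GBP: Structured Region Graphs without Decomposability

Claude

*Autonomous unpublished manuscript*

## Abstract

Welling, Minka and Teh proved that a structured region graph has the same fixed points as generalized belief propagation (GBP) on an ordinary region graph, provided that its inner regions are decomposable. We remove this hypothesis. Every structured region graph of width $k$ reduces to an ordinary one on the same variables, with three layers, counting numbers $\pm1$, and at most $k+1$ variables per region. In particular, discrete expectation propagation (EP) with any family of cliques is an instance of GBP, on a graph of polynomial size. We also prove that the region size and the number of layers are optimal in general. Finally, we identify what decomposability is needed for: a family of cliques admits a maxent-normal reduction for every model if and only if it is decomposable.

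## 1 INTRODUCTION

GBP (Yedidia et al., 2005) and EP (Minka, 2001) both approximate a large distribution by tractable ones that are required to agree. They differ in what agreement means. In GBP a parent region matches the whole distribution of its child. In EP it matches only selected moments, such as the pairwise marginals along the edges of a graph. Heskes & Zoeter (2003) and Heskes et al. (2005) cover both cases by enlarging GBP to allow moment constraints.

Welling, Minka and Teh (2005), WMT below, showed that the enlargement is often unnecessary. They introduced structured region graphs (SRGs), and their main result (Theorem 2 there) converts an SRG with *decomposable* inner regions into an ordinary region graph (RG). This covers factorized and tree-structured EP. Their abstract announces the conclusion for all discrete EP, but the proof splits regions along complete separators, and a chordless loop has none. Later work on SRGs (Gelfand & Welling, 2012) concerns the choice of outer regions and keeps the inner ones complete. We know of no earlier reduction for the non-decomposable case.

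Theorem 1 below gives a reduction for every SRG, with no new variables and no increase in width. Three further theorems show how little room is left. If the cliques of an EP approximation lie within factors of the model, no equivalent graph has smaller width (Theorem 2). Three layers and repeated regions are unavoidable, already on three variables (Theorem 3). For models with general factors, a reduction can be maxent-normal exactly when the cliques are decomposable (Theorem 4).

Several ingredients have precedents. WMT triangulate outer regions, and Welling (2004) allows a region to be a copy of its parent. Ruozzi & Tatikonda (2013) obtain reweighted message passing by copying nodes of a factor graph. Our use of copies rests on the link between Möbius numbers and Euler characteristics (Rota, 1964). The width bound adapts the construction of Cai, Fürer & Immerman (1992), whose connection with treewidth was developed by Dawar & Richerby (2007).

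## 2 EP ON A TRIANGLE

Let $p\propto f_1(x_1,x_2,x_3)f_2(x_1,x_2,x_3)$, and let EP match the marginals on the pairs $12$, $13$ and $23$. Writing $H$ for entropy, the free energy is

$$-\mathbb E_{q_1}\log f_1-\mathbb E_{q_2}\log f_2-H(q_1)-H(q_2)+H(q_0),$$

where $q_0,q_1,q_2$ have the same pair marginals. We call this the *triangle EP-graph*.

We cannot make $q_0$ a complete child of $q_1$ and $q_2$, since this would force $q_1=q_2$. We cannot make it an outer region either, since its entropy would then have the wrong sign. Instead, take two outer regions on $\{1,2,3\}$ with no factors, and give them three common children, also on $\{1,2,3\}$. These five regions must share one belief $q_0$, and their counting numbers add up to $2-3=-1$. Now add a region for each pair, as a child of the three copies and of the two regions holding $f_1$ and $f_2$. The pair regions have counting number $1-(4-3)=0$, so they only impose constraints. This ordinary RG has the free energy above.

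The general construction applies the same idea to each bag of a tree decomposition.

## 3 REGIONS AND STRUCTURES

The variables are indexed by $V$ and have finite alphabets with at least two values. The joint space is $X$, and the model is $p=Z^{-1}\prod_\alpha f_\alpha$ with strictly positive factors. We write $q|_U$ for the marginal of $q$ on $U$, and $\doteq$ for equality up to an additive constant.

We use the definitions of WMT. An SRG is a finite directed acyclic graph of regions. A region $R$ has a nonempty variable set $V_R$ and a collection $\mathcal C(R)$ of nonempty subsets of $V_R$, called *cliques*. It is *outer* if it has no parent, and *inner* otherwise. Each factor is held by one outer region containing its scope, and $f_R$ is the product of the factors held by $R$. The cliques and factor scopes of $R$ cover $V_R$. The *structure* $G(R)$ is the graph joining variables that share one of these sets. The family $\mathcal H(R)$ consists of the distributions proportional to $f_R\exp\sum_{C\in\mathcal C(R)}\kappa_C(x_C)$.

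Counting numbers are defined from the ancestors by

$$c_R=1-\sum_{P\in\mathrm{an}(R)}c_P .\tag{1}$$

For nonempty $S\subseteq V$, let $RG(S)$ be the subgraph of regions containing $S$. We call its connected components *$S$-components*. Every SRG must satisfy three conditions.

**Connectedness** Each $RG(\{i\})$ is connected.

**Balancedness** The counting numbers in each $RG(\{i\})$ add up to one.

**Hierarchy** Each clique of a child lies in a clique of its parent.

A region is *complete* if $V_R$ is its only clique, and an SRG is an *ordinary RG* if its inner regions are complete. As in WMT, different regions may have the same variables. The *width* of an SRG is the largest treewidth of its structures. Its number of *layers* is the number of regions on a longest directed path.

An *EP-graph* has outer regions $1,\dots,A$ with a single common child, the *base* region $0$. All of them have variable set $V$ and the same cliques, so $c_0=1-A$. The base is *decomposable* if its maximal cliques are those of a triangulated graph.

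## 4 FREE ENERGY AND FIXED POINTS

A *tie* is a triple $\tau=(R,D,C)$, where $R\to D$ is a link and $C\in\mathcal C(D)$. Beliefs are strictly positive distributions $q_R$ on the variables $V_R$. They are *consistent* if $q_R|_C=q_D|_C$ for every tie. Their free energy is

$$F(q)=-\sum_R\mathbb E_{q_R}\log f_R-\sum_Rc_RH(q_R).\tag{2}$$

Consistent beliefs are stationary for $F$ exactly when there are multipliers $\lambda_\tau(x_C)$ such that, for every $R$,

$$c_R\log q_R-\log f_R\doteq\Lambda_R:=\sum_{\tau=(R,D,C)}\lambda_\tau-\sum_{\tau=(P,R,C)}\lambda_\tau .\tag{3}$$

A *fixed point* is a consistent solution of (3) with $q_R\in\mathcal H(R)$ for every $R$. The last condition is automatic if $c_R\ne0$, by the hierarchy condition, and also if $R$ is complete.

**Definition** Two SRGs for the same variables and factor scopes are *equivalent* if, for all alphabets and all factors, there is a bijection between their fixed points that preserves $F$ and the marginal on each factor's scope. This marginal is read in the region holding the factor. The second SRG is a *reduction* of the first if, in addition, there is a map $\pi$ from its regions to those of the first, independent of alphabets and factors, such that the bijection is $q'_R=q_{\pi(R)}|_{V_R}$.

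A reduction thus only copies, marginalizes or discards beliefs. We use two standard facts (Lauritzen, 1996).

**Projection** Let $R$ be inner. For each positive distribution $p$ on $V_R$, exactly one $p^*\in\mathcal H(R)$ has the same clique marginals as $p$. Moreover, $H(p)\le H(p^*)$.

**Junction trees** Given a tree decomposition, positive distributions $b_B$ on the bags that agree on the separators $S$ are the marginals of exactly one product of functions on bags. It is $q=\prod_Bb_B/\prod_Sb_S$, and $H(q)=\sum_BH(b_B)-\sum_SH(b_S)$.

Our definition of fixed points must agree with the GBP algorithm. Welling (2004) cautions that the proof of Yedidia et al. does not cover copies of regions, so we include one that does. It is in the spirit of Peltre (2020).

Let $E(R)$ consist of $R$ and its descendants. Parent-to-child GBP sets $q_R\propto f_R\prod m_{PD}(x_{V_D})$, with the product over links $P\to D$ that enter $E(R)$ from outside. Its update multiplies $m_{PD}$ by $q_P|_{V_D}/q_D$. Recall also that any function $g$ is uniquely a constant plus $\sum_{S\neq\emptyset}g^S$, where $g^S$ depends on $x_S$ and sums to zero in each of these coordinates.

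**Lemma 1** In an ordinary RG, put $\theta_R=\log q_R-\log f_R$. For consistent beliefs the following are equivalent:

1. $q$ is a fixed point;
2. $\sum_{R\in K}c_R\theta_R^S=0$ for every $S$ and every $S$-component $K$;
3. $q$ arises from positive messages that GBP leaves unchanged.

**Proof:** Equation (3) reads $c_R\theta_R\doteq\Lambda_R$. The family $(\Lambda^S_R)_R$ is the divergence of an arbitrary flow on the links of $RG(S)$. Divergences are exactly the families that sum to zero on each component. This proves that 1 and 2 are equivalent.

Messages are unchanged exactly when their beliefs are consistent. Their beliefs satisfy $\theta_R\doteq\sum_{D\in E(R)}h_D$, where $h_D=\sum_P\log m_{PD}-\sum_{D'}\log m_{DD'}$. Again $h^S$ ranges over the families summing to zero on each $S$-component $K$. On $K$ the linear map $h^S\mapsto\theta^S$ is unitriangular, hence invertible. Since $K$ contains all ancestors of its members, (1) gives $\sum_{R\in K}c_R\theta_R^S=\sum_{D\in K}h_D^S$. So 2 and 3 are equivalent. □

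For the lower bounds we need cases in which EP is exact.

**Lemma 2** In an EP-graph, suppose that $f_b$ is a product of functions on base cliques for every outer region $b\ne a$. Then there is exactly one fixed point. It has $q_a=p$, all other beliefs equal to $p^*\in\mathcal H(0)$, and $F=-\log Z$.

**Proof:** Equation (3) says that $\log q_b\doteq\log f_b+\Lambda_b$ for every outer $b$, and that $(A-1)\log q_0\doteq\sum_b\Lambda_b$. For $b\ne a$ we get $q_b\in\mathcal H(0)$, so $q_b=q_0$ by uniqueness of the projection. Summing the equations then gives $q_a=p$, and hence $q_0=p^*$.

Conversely, these beliefs solve (3) with $\Lambda_b=\log p^*-\log f_b$ for $b\neq a$ and $\Lambda_a=\sum_{b\ne a}\log f_b$. In (2) the terms $H(p^*)$ cancel, and $\mathbb E_{p^*}\log f_b=\mathbb E_p\log f_b$ for $b\ne a$. This leaves $-\log Z$. □

## 5 THREE REDUCTION RULES

The rules are applied once each, in order. The intermediate objects carry integer weights that need not obey (1), and the last rule restores (1).

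**Twin** Give each region with $c_R\ne0$ the weight $w_R=c_R$. If $c_R=0$, give $R$ weight $+1$ and add a twin $R'$ of weight $-1$, with the same variables and cliques. Add a tie $(R,R',C)$ for every $C\in\mathcal C(R)$. We call the regions and twins *pieces*. Equations (2) and (3) apply to pieces, with weights in place of counting numbers.

**Unfold** For each piece $R$, choose a tree decomposition of $G(R)$ with at most $|V_R|$ bags, all nonempty. Every clique and factor scope of $R$ lies in some bag. Build a *cluster graph* as follows.

- Each bag of $R$ is a node of weight $w_R$. Each factor of $R$ goes to one bag containing its scope.
- Each tree edge with a nonempty separator is an edge of weight $-w_R$, labelled by that separator.
- Each tie $(R,D,C)$ is an edge of weight $0$, labelled by $C$. It joins a bag of $R$ containing $C$ to a bag of $D$ containing $C$.

Nodes $v$ carry beliefs $b_v$. The two ends of an edge $e$ must have a common marginal $b_e$ on its label. The free energy is

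$$-\sum_v\mathbb E_{b_v}\log f_v-\sum_vw_vH(b_v)-\sum_ew_eH(b_e).\tag{4}$$

**Reweight** All regions made by this rule are complete. Turn each node $v$ into an outer region $O_v$ with the same variables and factors. For each edge $e=uv$, make three regions on its label: an outer region $O_e$, a child of $O_u$ and $O_e$, and a child of $O_v$ and $O_e$.

Next we attach copies, which hold no factors. To attach a *ring* to an outer region $O$, add an outer copy $O'$ and two further copies $D_1,D_2$, each a child of both $O$ and $O'$. To attach a *sphere*, attach a ring and add two more copies, each a child of both $D_1$ and $D_2$.

Attach $w_v-1$ spheres to $O_v$ if $w_v\ge1$, and $1-w_v$ rings otherwise. Attach $w_e+1$ spheres to $O_e$ if $w_e\ge-1$, and $-1-w_e$ rings otherwise.

## 6 REDUCING EVERY SRG TO AN RG

**Theorem 1** Every SRG of width $k$ has a reduction to an ordinary RG with the following properties.

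- (a) All regions are complete and have at most $k+1$ variables.
- (b) There are at most three layers, with counting numbers $+1,-1,+1$ from top to bottom.
- (c) There are $O\big(T+\sum_R(|c_R|+1)|V_R|\big)$ regions and links, where $T$ is the number of ties and the sum is over the original regions. For an EP-graph with $n$ variables and $m$ base cliques, this is $O(A(n+m))$.
- (d) If all the original structures are connected, the sum of the counting numbers is unchanged.

**Proof:** Apply the three rules, using tree decompositions of minimum width. We follow the fixed points through each rule.

*Twin.* All weights are nonzero, so a consistent solution of the weighted equations (3) has each belief in its family. A region and its twin have no factors and have the same clique marginals, so their beliefs coincide. Their entropies therefore cancel. Adding their two equations eliminates the new multipliers and gives the original equation $0\doteq\Lambda_R$.

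Conversely, take an original fixed point. When $c_R=0$, write $q_R\propto\exp\sum_C\kappa_C$. Setting $q_{R'}=q_R$ and $\lambda_{(R,R',C)}=\kappa_C$ solves the weighted equations. So forgetting the twins is a bijection from weighted solutions to fixed points, and it preserves $F$.

*Unfold.* By the junction tree formula, consistent cluster beliefs correspond bijectively to consistent piece beliefs that are products of functions on bags. Under this correspondence (4) equals the weighted free energy (2).

Introduce multipliers for the tie edges only. Cluster beliefs are stationary exactly when, for some multipliers, the Lagrangian is stationary under all variations that respect normalization and the tree edges. Within one piece $R$, these variations are precisely the bag marginals of functions $\delta(x_{V_R})$ with $\sum\delta=0$. Indeed, such marginals respect the constraints, and any admissible variation yields a suitable $\delta$ on differentiating $\prod b_B/\prod b_S$. Since $\log q_R=\sum\log b_B-\sum\log b_S$, the derivative of the Lagrangian is

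$$\sum_{x_{V_R}}\delta\,\big(w_R\log q_R-\log f_R-\Lambda_R\big).$$

It vanishes for all such $\delta$ exactly when the weighted equation (3) holds. Every solution of that equation lies in $\mathcal H(R)$, so it is a product of functions on bags. Taking bag marginals is therefore a bijection from weighted solutions to stationary points of (4).

*Reweight.* Outer regions have counting number $1$. Each middle region has two outer parents, so its counting number is $-1$. Each bottom region has two outer and two middle ancestors, so its counting number is $1-(2-2)=1$. This proves (b).

A ring adds $1-2=-1$ to the total, and a sphere adds $1-2+2=1$. Before the attachments, the regions made for a node total $1$ and those made for an edge total $-1$. Afterwards they total $w_v$ and $w_e$.

Consistency forces all regions made for $v$ to share a belief $b_v$, and all those made for $e$ to share a belief $b_e$. The only further constraints say that $b_e$ is the marginal of both ends of $e$. Thus the consistent beliefs of the RG and of the cluster graph are in affine bijection, and (2) becomes (4). Their stationary points correspond.

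Composing the three bijections gives an equivalence. Every final belief is a marginal of the belief of the original region from which its bag or edge came. For a tie $(R,D,C)$ we may take that region to be $R$. So the equivalence is a reduction.

*Validity.* Hierarchy is immediate. Fix a variable $i$. In a piece $R$ containing $i$, the bags and separators containing $i$ form a tree, whose total weight is $w_R$. Tie edges have weight zero, and a twinned pair has total weight zero. The total for $i$ is thus $\sum_{R:\,i\in V_R}c_R=1$.

If $R\to D$ is a link with $i\in V_D$, then some clique of $D$ contains $i$, because $D$ is inner. The corresponding tie edge joins the two trees for $i$. Twins are joined in the same way. Connectedness is therefore inherited from the SRG.

*Remaining claims.* Every label lies in a bag, which proves (a). A piece $R$ has fewer than $2|V_R|$ bags and tree edges, and each produces $O(|c_R|+1)$ regions and links. Each tie produces $O(1)$, and Twin adds at most $T$ ties. This proves (c). If $G(R)$ is connected, no separator is empty, so its whole tree has weight $w_R$. This proves (d). □

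By Lemma 1, the fixed points of the new graph are those of the unmodified GBP algorithm. WMT call a graph *non-singular* if uniform factors give uniform beliefs as the only fixed point. This property, with fixed points as defined here, passes to every reduction. In particular it holds for the reduction of any EP-graph, by Lemma 2.

## 7 LIMITS OF REDUCTION

Could another construction use smaller regions, have fewer layers, or behave better at uniform factors? We take these questions in turn.

### 7.1 Width

EP is usually given cliques on which the model has interactions. In that case part (a) of Theorem 1 is optimal for each individual EP-graph.

**Theorem 2** Consider an EP-graph of width $k$ in which each base clique lies in the scope of some factor. Every equivalent SRG has width at least $k$.

**Proof:** Some outer structure $G(a)$ has treewidth $k$, and each of its edges lies in a factor scope. This settles $k\le1$. Let $k\ge2$, and suppose that an equivalent SRG has smaller width. Theorem 1 then gives an equivalent ordinary RG $\mathcal R$ with at most $k$ variables per region. We construct two models that $\mathcal R$ cannot distinguish.

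Choose a minimal subgraph $G=(W,L)$ of $G(a)$ with treewidth $k$. It is connected and has minimum degree at least two. For $i\in W$, let $x_i=(x_{i,e})_{e\ni i}$ range over the binary vectors of even weight indexed by the edges at $i$. Variables outside $W$ are binary and are left untouched. For $t\in\mathbb F_2^L$ and $e=ij$, put

$$\psi_e^t=1+\tfrac12(-1)^{x_{i,e}+x_{j,e}+t_e}.$$

Multiply $\psi_e^t$ into a factor of region $a$ containing $e$, if there is one. Otherwise $e$ lies in a base clique, and we use any factor containing $e$. Factors have no other terms. By Lemma 2 and equivalence, $\mathcal R$ has exactly one fixed point, with free energy $-\log Z_t$.

Expand $\prod_e\psi_e^t$ over subsets of $L$. A term has nonzero sum only if, at each vertex, it uses all the edges or none. As $G$ is connected,

$$Z_t=|X|\big(1+(-1)^{\sum_et_e}2^{-|L|}\big).$$

Fix an edge $e_0$ with an endpoint $i_0$, and let $t$ be the indicator of $e_0$. Then $Z_t\ne Z_0$.

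Let $\Gamma\subseteq\mathbb F_2^L$ be the group of edge sets with even degree everywhere. It acts by $x_{i,e}\mapsto x_{i,e}+\gamma_e$ and preserves each $\psi_e^0$. The unique fixed point $q$ of $\mathcal R$ for the model $\psi^0$ is therefore $\Gamma$-invariant. By averaging (3) over $\Gamma$, we may take its multipliers to be invariant too.

We use the theorem of Seymour & Thomas (1993). If $G$ has treewidth at least $k$, one can assign to each $U\subseteq W$ with $|U|\le k$ a component $\beta(U)$ of $G-U$, in such a way that $\beta(U)\subseteq\beta(U')$ whenever $U'\subseteq U$. Choose a path $P_U$ in $G$ from $i_0$ to a vertex of $\beta(U)$, and define

$$s^U_{i,e}=\mathbf 1[e\in P_U]+\mathbf 1[(i,e)=(i_0,e_0)]\pmod 2.$$

The vector $s^U_i$ has odd weight only at the final vertex of $P_U$, which is outside $U$. So $x\mapsto x+s^U$ permutes the alphabet of each variable in $U$. For an edge $e$ inside $U$ we have $\psi^0_e(x+s^U)=\psi^t_e(x)$.

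Suppose $U'\subseteq U$. Join the final vertices of $P_U$ and $P_{U'}$ by a path $Q$ inside $\beta(U')$. Then $\gamma=P_U+P_{U'}+Q$ belongs to $\Gamma$. No edge of $Q$ touches $U'$, so $s^U+s^{U'}$ acts as $\gamma$ on $U'$. Consequently,

$$g(x+s^U)=g(x+s^{U'})\tag{5}$$

for every $\Gamma$-invariant function $g$ whose variables in $W$ all lie in $U'$.

Now shift the belief of each region $R$ by $s^{V_R\cap W}$, and the multiplier on each link $R\to D$ by $s^{V_D\cap W}$. By (5), the belief of a child and the multiplier on the link to it could equally have been shifted using the parent's set. Hence the new beliefs are consistent. At each region, equation (3) for $\psi^0$ shifts to equation (3) for $\psi^t$. Every term of (2) keeps its value. We obtain a fixed point for $\psi^t$ with free energy $-\log Z_0$, a contradiction. □

### 7.2 Layers and copies

An ordinary RG is *maxent-normal* (Yedidia et al., 2005) if, for uniform factors, the uniform beliefs minimize $F$ among consistent beliefs.

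**Theorem 3** Every ordinary RG equivalent to the triangle EP-graph has at least three layers, has two inner regions with the same variables, and is not maxent-normal.

**Proof:** Take variables with values $\pm1$, and write $x^S=\prod_{i\in S}x_i$. For an $S$-component $K$, let $\chi(K)=\sum_{R\in K}c_R$. Let $R_1,R_2$ be the regions holding $f_1,f_2$. By Lemma 2, the RG has a unique fixed point whenever one of these factors is $1$.

Let $q^{K,s}$ be proportional to $\exp(sx^S)$ on the regions of $K$, and uniform elsewhere. These beliefs are consistent. If $\chi(K)=0$, Lemma 1 makes them all fixed points for $f_1=f_2=1$. So $\chi(K)\ne0$ for every component.

Next set $f_a=\exp(\theta x^S)$ with $\theta\ne0$, and set the other factor to $1$. By Lemma 1 the fixed point is $q^{K,\theta/\chi(K)}$, where $K$ is the $S$-component of $R_a$. Comparing its factor marginals with Lemma 2 shows three things:

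- $\chi(K)=1$ for each component containing $R_1$ or $R_2$;
- for each pair $S$, the regions $R_1$ and $R_2$ lie in the same $S$-component, which we call $K_S$;
- $R_1$ and $R_2$ lie in different $\{1,2,3\}$-components.

Consistent beliefs have one free coordinate $m_K$ per component. Explicitly, $q_R=2^{-|V_R|}(1+u_R)$ with $u_R=\sum_{\emptyset\ne S\subseteq V_R}m_{K(S,R)}x^S$, where $K(S,R)$ is the $S$-component of $R$. Take $f_1=\exp\theta(x_1x_2+x_1x_3+x_2x_3)$ and $f_2=1$. With $\langle\cdot\rangle$ denoting the uniform average,

$$F=-\log 8-\theta\sum_{|S|=2}m_{K_S}+\frac12\sum_K\chi(K)m_K^2-\frac16\sum_Rc_R\langle u_R^3\rangle+O(|m|^4).\tag{6}$$

The quadratic form is nondegenerate. By the implicit function theorem, the fixed point for small $\theta$ has $m_{K_S}=\theta+O(\theta^2)$ for the three pairs, and all other coordinates $O(\theta^2)$. Substitution gives

$$F=-\log8-\tfrac32\theta^2-N\theta^3+O(\theta^4),$$

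where $N$ is the total counting number of $K_{12}\cap K_{13}\cap K_{23}$. On the other hand, $F=-\log Z$ and $Z=8(\cosh^3\theta+\sinh^3\theta)$. Hence $N=1$.

The intersection is a union of $\{1,2,3\}$-components. Those of $R_1$ and $R_2$ already contribute $2$, so another has $\chi(K)<0$. By (6) with $\theta=0$, the RG is not maxent-normal.

It remains to see that either of the other two restrictions forces $\chi(K)=1$. With at most two layers, the total counting number of a component is its number of regions minus its number of links. Then $RG(\{1\})$ is a tree, by connectedness and balancedness. So $K$ is a subtree and $\chi(K)=1$. If at most one inner region contains all three variables, then $K$ is a single outer region, or that inner region together with its parents. Again $\chi(K)=1$. □

In particular, when fixed points are required to have positive beliefs, non-singularity does not imply maxent-normality.

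### 7.3 Maxent-normality

For reductions, the last obstruction occurs at every non-decomposable base.

**Theorem 4** An EP-graph with a decomposable base has a reduction to a maxent-normal ordinary RG. If the base is not decomposable, and two outer regions each hold a factor with scope $V$, then it has no such reduction.

For a chordless loop the proof finds a saddle at strong coupling and carries it back to uniform factors. We need the following special case of the homotopy invariance of critical groups (Chang, 1993), which we prove directly.

**Lemma 3** Let $\varphi_\beta(z)$ be jointly smooth for $\beta\in[0,B]$ and $z$ in the closed Euclidean ball of radius $\rho$ about $0$. Suppose that $0$ is the only critical point of each $\varphi_\beta$ in this ball. If $0$ is a local minimum of $\varphi_0$, it is a local minimum of $\varphi_B$.

**Proof:** Normalize so that $\varphi_\beta(0)=0$, and let $I$ be the set of $\beta$ for which $0$ is a local minimum. Such a minimum is strict, since the critical point is isolated. We show that $I$ is open and closed.

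If $\beta\in I$, then $\varphi_\beta>0$ on a small sphere, and the same holds for nearby parameters. For these, the minimum over the enclosed ball is attained at an interior critical point, which must be $0$. So $I$ is open.

By compactness, $|\nabla\varphi_\beta|\ge g>0$ for $\rho/2\le|z|\le\rho$ and all $\beta$. Choose a ball $N$ about $0$, of radius less than $\rho/2$, on which every $\varphi_\beta$ is below $g\rho/2$. Fix $\beta\in I$ and follow the negative gradient flow from a point of $N$. A trajectory that stays in the open ball of radius $\rho$ converges to $0$. One that leaves loses at least $g\rho/2$ in crossing the annulus, so it first takes a negative value.

The starting points whose trajectories converge to $0$ form an open set, because $0$ is a strict local minimum and an isolated critical point. Those whose trajectories take a negative value form a disjoint open set. As $N$ is connected, the second set is empty. Thus $I=\{\beta:\varphi_\beta\ge0\text{ on }N\}$, which is closed. □

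**Proof of Theorem 4:** Suppose first that the base is decomposable. In Unfold, use a junction tree of its maximal cliques. Any consistent beliefs of the resulting RG then determine distributions $q_1,\dots,q_A$ and $q_0\in\mathcal H(0)$ with the same clique marginals. For uniform factors, the projection inequality gives

$$-F\doteq\sum_{a=1}^AH(q_a)-(A-1)H(q_0)\le H(q_0)\le\log|X|.$$

Uniform beliefs attain equality, so the RG is maxent-normal.

Now suppose that the base is not decomposable. Let regions $1$ and $2$ hold factors with scope $V$, and consider any reduction to an ordinary RG, with map $\pi$. We use variables with values $\pm1$.

*Blocks.* There are disjoint nonempty sets $W_1,\dots,W_t$ with $t\ge3$, each connected in $G(0)$, such that no base clique meets all of them but any $t-1$ are met by a common base clique. Indeed, if some complete set of $G(0)$ lies in no base clique, take the singletons of a minimal such set. Otherwise $G(0)$ has a chordless cycle of length at least four, which we cut into three arcs. Call the sets $W_j$ *blocks*, and call a region *wide* if it meets every block.

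Let $u_\beta\propto\exp(\beta\sum x_ix_j)$, where the sum is over edges of $G(0)$ inside blocks. Then $u_\beta\in\mathcal H(0)$. As $\beta\to\infty$ it tends to the uniform distribution $u_\infty$ on configurations that are constant on each block. On these configurations, let $y_j$ be the value on $W_j$. Put $d=u_\infty\,y_1\cdots y_t$, with $d=0$ elsewhere. The marginal of $d$ vanishes on any set that misses a block.

*An entropy identity.* Fix $a\in\{1,2\}$ and a positive distribution $p$. Set a factor of scope $V$ in region $a$ equal to $p$, and all other factors equal to $1$. By Lemma 2, the fixed point of the RG has $q_R=p|_{V_R}$ if $\pi(R)=a$, and $q_R=p^*|_{V_R}$ otherwise. Its free energy is zero, so

$$\sum_Rc_RH(q_R)=H(p).\tag{7}$$

*The wide regions with $\pi(R)=a$ have total counting number one.* For large $\beta$, the distribution $p=u_\beta+d/2$ is positive and has $p^*=u_\beta$. Subtract (7) for this $p$ from (7) for $u_\beta$, and let $\beta\to\infty$. Only wide regions with $\pi(R)=a$ contribute. For each, the entropy difference tends to

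$$\eta=\log2-H(\tfrac14,\tfrac34)>0,$$

and so does the difference on the right. This proves the claim.

The same choice of $p$ shows that no link joins two wide regions of which exactly one has $\pi(R)=a$. Such a link would violate consistency, since its child is complete and the marginal of $d$ on a wide region is nonzero.

*All wide regions together have total counting number one.* For $p\in\mathcal H(0)$, equation (7) becomes $\sum_Rc_RH(p|_{V_R})=H(p)$. By continuity this also holds on the closure of $\mathcal H(0)$, which contains $u_\infty$.

For nonempty $J\subseteq\{1,\dots,t\}$, let $M_J$ be the total counting number of regions meeting every block indexed by $J$. If $J$ is a proper subset, a common base clique meets those blocks. So $u_\infty(1+\frac12\prod_{j\in J}y_j)$ lies in the closure. Subtracting its identity from that of $u_\infty$ gives $M_J\eta=\eta$, that is, $M_J=1$.

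Any two blocks are joined by an edge of $G(0)$. Hence $u_\infty$ conditioned on $y_1=\dots=y_t$ also lies in the closure. For a region meeting $r$ blocks, this conditioning lowers the entropy by $\max(r-1,0)\log2$. Since $\max(r-1,0)=\sum_{s\ge2}(-1)^s\binom rs$, we obtain

$$t-1=\sum_{|J|\ge2}(-1)^{|J|}M_J=t-1+(-1)^t\big(M_{\{1,\dots,t\}}-1\big).$$

Thus $M_{\{1,\dots,t\}}=1$, as claimed.

*A descent direction.* Let $\mathcal N$ be the set of wide regions with $\pi(R)\notin\{1,2\}$. Its total counting number is $1-1-1=-1$. Define $\delta_R=d|_{V_R}$ for $R\in\mathcal N$, and $\delta_R=0$ otherwise. This variation preserves normalization. It also preserves consistency. If a child is not wide, both variations vanish on its variables. If it is wide, then so is its parent, and they are both in $\mathcal N$ or both outside it.

Set a factor of scope $V$ in region $1$ equal to $u_\beta$, and all others equal to $1$. The only stationary point of the RG is then $q^\beta_R=u_\beta|_{V_R}$. The second derivative of $F$ there, in the direction $\delta$, is

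$$\sum_{R\in\mathcal N}c_R\sum_{x_{V_R}}\frac{\delta_R^2}{q_R^\beta}\ \longrightarrow\ \sum_{R\in\mathcal N}c_R=-1\qquad(\beta\to\infty).$$

So $q^B$ is not a local minimum for some finite $B$.

Apply Lemma 3 to $\varphi_\beta(z)=F(q^\beta+z)$, where $z$ ranges over variations that preserve consistency and normalization. Choose the ball small enough to keep all beliefs positive for $0\le\beta\le B$. It follows that $q^0$ is not a local minimum. At $\beta=0$ both factors and beliefs are uniform, so the RG is not maxent-normal. □

## 8 DISCUSSION

Within the clique-based framework of WMT, moment constraints add no expressive power to GBP, even at a fixed width. Decomposability instead marks the point beyond which a reduction must give up maxent-normality.

Our results concern positive factors and positive fixed points. They do not compare the iterates of EP and GBP or their convergence. The size bound in Theorem 1 is polynomial for EP-graphs and for any fixed number of layers, but it grows with the counting numbers, which can be exponential in deep SRGs.

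Theorems 2 and 3 hold against every equivalent graph, whereas the converse in Theorem 4 is proved for reductions. We have not settled whether, for a chordless loop of length four or more, a maxent-normal graph could be equivalent to EP through beliefs that are not marginals of the EP beliefs.
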